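# The Sample Complexity of Smoothed Multi-Distribution Games for VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-distribution learning is usually solved as a game in which an adversary reweights $k$ data distributions. We ask how many samples it takes to find an $\epsilon$-minimax mixture of hypotheses when the adversary may at most double the uniform weights. For classes of VC dimension $d$, the answer is $\Theta\big(\epsilon^{-2}(d+\min\{k,\,d\epsilon^{-2d/(d+1)}\})\big)$, with universal constants. The cost therefore stops growing with $k$, but only at $d\epsilon^{-4+2/(d+1)}$, a rate whose exponent depends on the VC dimension. We also characterize the sample complexity of each individual class at every level of smoothness, up to logarithmic factors.

## 1 Introduction

In *multi-distribution learning* (MDL), a learner samples on demand from distributions $D_1,\dots,D_k$ and seeks one predictor that serves all of them [BHPQ17, HJZ22]. Awasthi, Haghtalab and Zhao [AHZ23] asked for its sample complexity on VC classes, which is now known to be $\tilde\Theta((d+k)/\epsilon^2)$ [ZZC+24, Pen24]. Their note contains a second game. Its personalized algorithm repeatedly computes a minimax mixture of hypotheses against a *2-smooth* adversary, who may put weight at most $2/k$ on each distribution. No single distribution matters much to this adversary, so the learner need not visit them all. We determine the sample complexity of this game.

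Let $\mathcal H$ be a class of binary hypotheses on $\mathcal X$. We identify a randomized hypothesis with its probability $f:\mathcal X\to[0,1]$ of predicting 1. The mixtures of $\mathcal H$ then form its convex hull $\Delta\mathcal H$. For $2\le s\le k$, let $(\Delta_k)_s$ be the set of probability vectors with entries at most $s/k$, and define

$$
\mathcal L_i(f)=\mathbb E_{(x,y)\sim D_i}|f(x)-y|,\qquad \mathcal R_s(f)=\max_{w\in(\Delta_k)_s}\sum_i w_i\mathcal L_i(f).
$$

Thus $\mathcal R_s$ is the average risk over the worst $1/s$ fraction of the distributions. We call $f$ an *$\epsilon$-minimax solution* if

$$
\mathcal R_s(f)\le \mathrm{VAL}+\epsilon,\qquad\text{where }\mathrm{VAL}=\inf_{g\in\Delta\mathcal H}\mathcal R_s(g).
$$

**Problem Statement.** A query to $i\in[k]$ returns an independent sample from $D_i$. Queries may be adaptive and randomized.

**Definition 1.** The sample complexity $m_{\mathcal H}(\epsilon,k,s)$ is the least number of queries with which some algorithm returns an $\epsilon$-minimax solution with probability at least $9/10$, for all $D_1,\dots,D_k$.

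Our lower bounds allow any output $f:\mathcal X\to[0,1]$. Our algorithms return members of $\Delta\mathcal H$.

**Problem 1.** What is $m_{\mathcal H}(\epsilon,k,s)$? When does it stop growing with $k$, and is it then of order $d/\epsilon^2$?

Throughout, $c,C,\epsilon_0>0$ denote universal constants, and tildes in our bounds hide powers of $\ln(ds/\epsilon)$. Our main result settles the 2-smooth game.

**Theorem 2.** For all $d\ge1$, $k\ge2$ and $\epsilon\le\epsilon_0$,

$$
\sup_{\mathrm{VC}(\mathcal H)\le d} m_{\mathcal H}(\epsilon,k,2)=\Theta\!\left(\frac{d+\min\{k,\ d\,\epsilon^{-2d/(d+1)}\}}{\epsilon^2}\right).
$$

The constants are universal, and non-adaptive queries attain the upper bound.

For large $k$, the rate is $\epsilon^{-3}$ when $d=1$, $\epsilon^{-10/3}$ when $d=2$, and $d\epsilon^{-4}$ when $d\ge\ln(1/\epsilon)$.

For an individual class, the relevant parameter is the fat-shattering dimension of its convex hull. A class $\mathcal F$ *$\gamma$-shatters* $x_1,\dots,x_n$ if there are centers $c_1,\dots,c_n$ such that, for every $\sigma\in\{\pm1\}^n$, some $f\in\mathcal F$ has $\sigma_j(f(x_j)-c_j)\ge\gamma$ for all $j$. The largest such $n$ is $\mathrm{fat}_\gamma(\mathcal F)$.

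**Theorem 3.** Let $\mathcal H$ have VC dimension $d$ and at least three members. For $2\le s\le k$ and $\epsilon\le\epsilon_0$,

$$
\tilde\Omega\!\left(\frac{d+\min\{k,\ s\,\mathrm{fat}_{C\epsilon}(\Delta\mathcal H)\}}{\epsilon^2}\right)\le m_{\mathcal H}(\epsilon,k,s)\le\tilde O\!\left(\frac{d+\min\{k,\ s\,\mathrm{fat}_{c\epsilon}(\Delta\mathcal H)\}}{\epsilon^2}\right).
$$

**Corollary 4.** For a fixed class, $\sup_k m_{\mathcal H}(\epsilon,k,2)$ is $\tilde O(\epsilon^{-2})$ if $\mathcal H$ is finite and $\Omega(\epsilon^{-3})$ if $\mathcal H$ is infinite.

*Table 1: Earlier bounds and ours. In Rows 1–3, $\tilde O$ hides logarithms of all parameters.*

| | Bound | Assumption | Citation |
|---|---|---|---|
| 1. | $\tilde O(\epsilon^{-2}(d+k))$ | $s=k$, competing with $\mathcal H$ | [ZZC+24] |
| 2. | $\tilde O(\epsilon^{-2}(G^2+k))$ | Convex $G$-Lipschitz losses, unit diameter | [SGGJ22] |
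| 3. | $\tilde O(\epsilon^{-4}p)$ | Lipschitz nested expectation, $p$ parameters | [HCH20] |
| 4. | $\Theta(\epsilon^{-2}(d+\min\{k,d\epsilon^{-2d/(d+1)}\}))$ | $s=2$, worst class | Theorem 2 |
| 5. | $\tilde\Theta(\epsilon^{-2}(d+\min\{k,s\,\mathrm{fat}_{\Theta(\epsilon)}(\Delta\mathcal H)\}))$ | Any $s$, each class | Theorem 3 |
| 6. | $\Omega(\epsilon^{-3})$ | $s=2$, large $k$, each infinite class | Corollary 4 |

**Applications and Earlier Work.** The objective $\mathcal R_s$ is known in fair and robust learning as the conditional value-at-risk (CVaR) of the group risks. Mixing matters for it. If two distributions give opposite labels to one point, every deterministic hypothesis has value 1, while a fair coin has value $1/2$.

Convex problems admit $\epsilon^{-2}$ rates that are free of $k$ when a query reveals a group's loss exactly [LCDS20]. With noisy queries, the bound in Row 2 is linear in $k$. Row 3 avoids $k$ but needs finitely many parameters. Nonparametric lower bounds are known for the CVaR of a conditional risk when groups cannot be resampled [DHN23]. Our lower bounds allow unlimited resampling.

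Theorem 2 also corrects the analysis of Algorithm 3 in [AHZ23, Appendix A.2]. That analysis counts about $\epsilon^{-2}d\ln(dk/\epsilon)$ samples for the 2-smooth game, which is impossible already for $d=1$ and $k\approx1/\epsilon$. It gives the adversary regret $O(\sqrt{T\ln k})$ although she observes only one distribution per round. The bound becomes achievable once the additive term in $k$ from their Table 1 is allowed. Their personalized theorem pays that term anyway, and Lemma 12 below can replace the subroutine.

## 2 Overview of the Approach

A smooth adversary penalizes a predictor for making the risks unequal. This lets an instance force the learner to reproduce the real values of a mixture, which is a regression problem over $\Delta\mathcal H$.

**Opposing distributions.** At each fat-shattered point we place distributions that want $f$ to be high and distributions that want it to be low. One of them carries slightly more label noise, and this decides where the risks balance. Finding it takes order $s/\epsilon^2$ samples per point. Opposite slopes with a hidden bias appear in the one-dimensional lower bound of [SGGJ22]. The limiting exponent 4 is familiar from convex aggregation [Tsy03].

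**Multilevel estimation.** Evaluating every sampled distribution to accuracy $\epsilon$ is wasteful. We instead evaluate a coarse approximation of $f$ on many small batches and correct it with finer approximations on fewer, larger batches. Each correction has small variance and ranges over a cover at its own scale. This combines multilevel Monte Carlo for nested expectations [GH19, ŞHK26] with chaining of robust mean estimates [BM25].

**Few distributions.** When $k$ is small and $s=2$, uniform sampling is optimal. For general $s$ we give a short adaptive algorithm with the rate of Row 1. It borrows sample reuse from [ZZC+24], doubling from [CZZ18], and optimism over a confidence ellipsoid from linear bandits [APS11].

### 2.1 Obtaining Universal Constants

Convex hulls of VC classes have $L_2$ entropy at most $C_d\,\gamma^{-2d/(d+1)}$ [BP90; Car97; VW96, Theorem 2.6.9]. Their fat-shattering dimension is $O(d/\gamma^2)$ [MV04]. Theorem 2 needs the exponent and the dependence on $d$ to be sharp together. We have not found the following form in the literature.

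**Theorem 5.** Let $\beta=2d/(d+1)$.

1. If $\mathrm{VC}(\mathcal H)\le d$ and $0<\gamma\le1$, then for every probability measure $P$, the class $\Delta\mathcal H$ has a $\gamma$-cover in $L_2(P)$ of log-size at most $Cd\gamma^{-\beta}$. Also $\mathrm{fat}_\gamma(\Delta\mathcal H)\le Cd\gamma^{-\beta}$.
2. There is a class $\mathcal H_d$ of VC dimension $d$, whose members all vanish at one point, with $\mathrm{fat}_\gamma(\Delta\mathcal H_d)\ge cd\gamma^{-\beta}$ for all $\gamma\le1/2160$.

A direct sum of smaller classes would supply the factor $d$ but spoil the exponent. We use linear congruences modulo powers of two. The top bits of the $d$ coefficients control $d$ blocks of points separately. A Riesz product, as in Halász's method in discrepancy theory [Hal81], then lets one mixture act on all blocks at full strength.

## 3 Remaining Open Problems

**Estimating the value.** All instances in our main lower bound have the same value, so that bound concerns only finding a strategy.

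**Problem 2.** Can $\mathrm{VAL}$ be estimated with polynomially fewer samples than Theorem 2 requires?

**Computation.** Algorithm 1 enumerates covers of $\Delta\mathcal H$.

**Problem 3.** Can the rate of Theorem 2 be attained in polynomial time with an ERM oracle for $\mathcal H$?

## Appendix A: Deferred Proofs

We make the usual measurability assumptions. Covers are subsets of the covered class unless stated otherwise. Besides textbook probabilistic inequalities, we use five known results.

**Lemma 6** [Hau95]. If $\mathrm{VC}(\mathcal H)\le d$, then for every $P$ and $0<u\le1$, the class $\mathcal H$ has a $u$-cover in $L_2(P)$ of size at most $e(d+1)(2e/u^2)^d\le(64/u^2)^d$.

**Lemma 7** [ABCH97; AB99, Theorem 12.8]. On any $n$ points and for $0<u\le1$, a class $\mathcal F$ of $[0,1]$-valued functions has a sup-norm $u$-cover of log-size at most $C(1+\mathrm{fat}_{u/8}(\mathcal F))\ln^2(2n/u)$.

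**Lemma 8** (CVaR duality; see [RU02, LCDS20]). For a random variable $V\in[0,1]$,

$$
\mathrm{CVaR}_s(V):=\max\{\mathbb E[wV]:0\le w\le s,\ \mathbb Ew=1\}=\min_{\tau}\{\tau+s\,\mathbb E(V-\tau)_+\}.
$$

The minimum is attained at some $\tau\in[0,1]$ with $\Pr(V>\tau)\le1/s$.

In particular, $\mathcal R_s(f)=\mathrm{CVaR}_s(\mathcal L_I(f))$ for $I$ uniform on $[k]$.

**Lemma 9** (Median of means). For $\delta\le1/2$, the mean of a variable with variance at most $v$ can be estimated to within $\eta$, with probability $1-\delta$, from $C(1+v/\eta^2)\ln(1/\delta)$ independent copies.

**Lemma 10** [SB14, Section 28.2]. Agnostic learning to excess risk $\epsilon\le\epsilon_0$ with probability $9/10$ needs $\Omega(d/\epsilon^2)$ samples, even for distributions supported on $d$ shattered points.

For such distributions $\mathcal H$ contains a Bayes classifier, so rounding a randomized output at $1/2$ at most doubles its excess risk. Taking all $D_i$ equal gives

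$$
m_{\mathcal H}(\epsilon,k,s)=\Omega(d/\epsilon^2).\tag{1}
$$

### A.1 Proof of Theorem 5

**Proof of Part 1.** We follow the chaining and sampling argument behind [BP90, Car97] and track the dependence on $d$.

Fix $u\in(0,1)$ and let $L=\lceil\log_2(1/u)\rceil$. For $0\le l\le L$, take a $2^{-l}$-cover of $\mathcal H$ of size at most $a_l=4^{(l+3)d}$, using a single hypothesis $h_0$ at level 0. Give each element at level $l\ge1$ a nearest parent at level $l-1$. Let $A_l$ be the set of differences between elements and their parents. Then $|A_l|\le a_l$, and its members have norm at most $2^{1-l}$. Every $f\in\Delta\mathcal H$ is within $u$ of $h_0+\sum_{l=1}^Lg_l$ for some $g_l\in\mathrm{conv}(A_l)$.

Put $M=u^{-\beta}$. For each $l$ write

$$
t=l-\frac{\log_2(1/u)}{d+1},\qquad \rho_l=u2^{-|t|/2},\qquad b_l=\lceil4^{1-l}/\rho_l^2\rceil .
$$

Then $\sum_l\rho_l\le7u$. The quantity inside the ceiling equals $4M4^{-t}2^{|t|}$ and is at least 1. Hence

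$$
a_l=M4^{(t+3)d},\qquad M4^{-t}2^{|t|}\le b_l\le8M4^{-t}2^{|t|}.
$$

An average of $b_l$ independent draws from the mixture defining $g_l$ has expected squared distance at most $\rho_l^2$ from $g_l$ (Maurey's argument). So some average of $b_l$ members of $A_l$ is within $\rho_l$ of $g_l$. The logarithm of the number of such averages is at most

$$
\ln\binom{a_l+b_l}{b_l}\le\min\{b_l\ln(e+ea_l/b_l),\ a_l\ln(e+eb_l/a_l)\}.
$$

For $t\ge-4$, the first term is at most $CMd(t+5)2^{-t}$. For $t<-4$, we have $a_l\le M4^{t+3}$, and the second term is at most $CMd|t|4^{-|t|}$. These bounds sum to $O(Md)$.

We have covered $\Delta\mathcal H$ by $e^{O(Md)}$ balls of radius $8u$. Moving their centers into $\Delta\mathcal H$ doubles the radius. Take $u=\gamma/16$.

Now suppose $n$ points are $\gamma$-shattered. The Gilbert–Varshamov bound gives at least $e^{n/8}$ sign vectors at pairwise Hamming distance at least $n/4$. The corresponding functions are $\gamma$-separated in $L_2$ of the uniform measure on these points. Comparing with a $\gamma/3$-cover gives $n\le Cd\gamma^{-\beta}$. ∎

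**Proof of Part 2.** The domain consists of triples $(v,y,q)$ with $v\in\mathbb Z^d$, $y\in\mathbb Z$ and $q\in\{2,4,8,\dots\}$. Let $\mathcal H_d=\{h_a:a\in\mathbb Z^d\}$, where

$$
h_a(v,y,q)=\mathbf 1[\langle a,v\rangle\equiv y\pmod q].
$$

Every hypothesis vanishes at $(0,1,2)$.

*VC dimension.* The $d$ points $(e_l,1,2)$ are shattered. Conversely, suppose $(v_i,y_i,q_i)_{i\le t}$ are shattered, and define the homomorphism $\Psi(a)=(\langle a,v_i\rangle\bmod q_i)_{i\le t}$. Let $a^0$ satisfy all $t$ congruences, and let $a^i$ satisfy all except the $i$th. Then $\Psi(a^i-a^0)$ is nonzero exactly in coordinate $i$, and some multiple of it has order two. The image of $\Psi$ therefore contains $(\mathbb Z/2)^t$. Every subgroup of a quotient of $\mathbb Z^d$ is generated by $d$ elements, so $t\le d$.

*The points.* Let $M=(180\gamma)^{-2}\ge144$. Let $Q$ be the least power of two with $Q^{d+1}\ge M$, and put $q=2Q$ and $B=\lceil M/Q^2\rceil$. Then

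$$
Q<2M^{1/(d+1)},\qquad B\le Q^{d-1},\qquad BQ^2\le M+Q^2\le5M.
$$

For each $l\in[d]$, choose $B$ vectors $v$ with $v_l=1$ and all other coordinates in $\{0,2,\dots,q-2\}$. Let $X_l$ consist of the points $(v,y,q)$ with these $v$ and $0\le y<Q$. The blocks $X_l$ are disjoint, and their union $X$ has size

$$
n=dBQ\ge dM/Q\ge\tfrac12dM^{d/(d+1)}\ge6.
$$

Let $a$ be uniform on $(\mathbb Z/q)^d$. For $x\in X_l$, define $\chi_x(a)=h_a(x)-h_{a+Qe_l}(x)$. These functions have three properties.

1. Adding $Qe_l$ to $a$ negates $\chi_x(a)$. For $l'\ne l$, adding $Qe_{l'}$ changes neither $h_a(x)$ nor $\chi_x(a)$, because $v_{l'}$ is even.
2. For each $a$, exactly $B$ points $x\in X_l$ have $\chi_x(a)=\pm1$, one for each $v$. The others have $\chi_x(a)=0$.
3. The functions $\sqrt Q\chi_x$, $x\in X_l$, are orthonormal.

To check the third, note that $\langle a,v\rangle$ is uniform modulo $q$, so $\mathbb E\chi_x^2=1/Q$. Points with the same $v$ give functions with disjoint supports. The Fourier transform of $\chi_{(v,y,q)}$ is supported on $\{tv:t\text{ odd}\}$. These sets are disjoint for different $v$ in a block: $tv\equiv t'v'$ forces $t\equiv t'$ in coordinate $l$, and then $v=v'$ because $t$ is invertible.

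*The mixtures.* For $\sigma\in\{\pm1\}^X$, let $g_l=B^{-1/2}\sum_{x\in X_l}\sigma_x\chi_x$. Let $\phi_l$ be $g_l/20$ clipped to $[-1,1]$, and let $r_l=g_l-20\phi_l$. Define

$$
f_\sigma=\mathbb E_a\Big[h_a\prod_{l=1}^d(1+\phi_l(a))\Big]\quad\text{on }X.
$$

By Property 1, each $\phi_l$ is odd under the shift $Qe_l$ and invariant under the other shifts. The product is therefore nonnegative with mean one, so $f_\sigma$ is the restriction of a member of $\Delta\mathcal H_d$.

For $x\in X_l$, every term of the expansion that contains some $\phi_{l'}$ with $l'\ne l$ has mean zero. Using Properties 1 and 3,

$$
f_\sigma(x)=\frac1q+\frac12\mathbb E_a[\phi_l\chi_x]=\frac1q+\frac{\sigma_x-\xi_x}{40Q\sqrt B},\qquad\text{where }\xi_x=Q\sqrt B\,\mathbb E_a[r_l\chi_x].
$$

Call $x$ *exceptional* for $\sigma$ if $|\xi_x|>1/2$. At every other point,

$$
\sigma_x\big(f_\sigma(x)-1/q\big)\ge\frac1{80\sqrt{5M}}\ge\gamma.\tag{2}
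$$

*Removing exceptional points.* Bessel's inequality gives $\sum_{x\in X_l}\xi_x^2\le|X_l|\,\mathbb E_ar_l^2$. Also $|r_l|=(|g_l|-20)_+\le g_l^2/80$. For uniform $\sigma$, Property 2 gives $\mathbb E_\sigma g_l(a)^4\le3$. Thus $\mathbb E_\sigma\sum_x\xi_x^2\le3n/6400$, and at least half of all $\sigma$ have at most $n/100$ exceptional points.

There are at most $2^{0.09n}$ sets of that size. So at least $2^{0.91n-1}$ sign vectors share one exceptional set $E$, and they induce at least $2^{0.9n-1}$ patterns on $X\setminus E$. For $n\ge6$ this exceeds $2^{0.722n}\ge\sum_{i\le n/5}\binom ni$. By the Sauer–Shelah lemma, the patterns shatter more than $n/5$ points. By (2), these points are $\gamma$-shattered, and $n/5\ge cd\gamma^{-\beta}$. ∎

### A.2 Proof of Theorem 2 (Row 4 of Table 1)

We first prove the lower bound and then two upper bounds. The lemmas cover every $s$, since Theorem 3 uses them too.

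**Lemma 11.** Suppose the members of $\mathcal H'\subseteq\mathcal H$ agree at some point $x_0$, and $\mathrm{fat}_{128\epsilon}(\Delta\mathcal H')\ge n_0\ge1$. Then $m_{\mathcal H}(\epsilon,k,s)\ge c\min\{k,sn_0\}/\epsilon^2$.

**Proof.** Flipping labels at $x_0$ if necessary, assume the common value is 0. Put $\gamma=128\epsilon$, which is at most $1/2$ by the hypothesis, and $\theta=\gamma/8$. Let

$$
A=\lfloor s/2\rfloor,\qquad n=\min\{n_0,\lfloor k/(2A)\rfloor\},\qquad r=\lfloor k/(2An)\rfloor.
$$

All three are positive, and $An\ge\min\{k,sn_0\}/4$.

Take $\gamma$-shattered points $x_1,\dots,x_n$ with centers $c_j$. In each direction $u\in\mathbb R^n$, the convex hull of the $2^n$ witnesses has support function at least $\sum_ju_jc_j+\gamma\|u\|_1$. It therefore contains the cube $\prod_j[c_j-\gamma,c_j+\gamma]$. So for every $\sigma$ there is $f_\sigma\in\Delta\mathcal H'$ with $f_\sigma(x_j)=c_j+\gamma\sigma_j$ for all $j$.

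*The instance.* For $b\in\{\pm1\}$ and $z\in[0,1/8]$, let $y_b=(1+b)/2$ and

$$
p=\tfrac14+z-\tfrac18|c_j-y_b|\in[\tfrac18,\tfrac38].
$$

Let $P_{j,b,z}$ put mass $1/8$ on $(x_j,y_b)$, mass $p$ on $(x_0,1)$, and mass $7/8-p$ on $(x_0,0)$. The risk of any $f$ under it is

$$
\tfrac14+z-\tfrac b8\big(f(x_j)-c_j\big)+(\tfrac78-2p)f(x_0),\tag{3}
$$

and the last term is nonnegative.

Draw $(\sigma_j,a_j)$ uniformly from $\{\pm1\}\times[A]$, independently for each $j\in[n]$. For each type $(j,b,a)\in[n]\times\{\pm1\}\times[A]$, include $r$ copies of $P_{j,b,z}$. Use $z=2\theta$ if $(b,a)=(\sigma_j,a_j)$, and $z=0$ otherwise. The remaining $k-2Anr$ distributions are fillers, supported on $x_0$ with label 1 having probability $1/4+\theta$.

By (3), $f_\sigma$ has risk at most $1/4+\theta$ everywhere. Hence $\mathrm{VAL}\le1/4+\theta$.

*A solution reveals most signs.* Fix any $f$ and let $v_j=\sigma_j(f(x_j)-c_j)/8$. Its risk is at least $1/4+2\theta-v_j$ on type $(j,\sigma_j,a_j)$, and at least $1/4+v_j$ on type $(j,-\sigma_j,1)$. The larger bound equals $1/4+\theta+|v_j-\theta|$. On a filler, its risk is at least $1/4+\theta$.

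For each $j$, select the $r$ copies of the worse of these two types. Add fillers until $\lceil k/(2A)\rceil$ distributions are selected. There are enough fillers because $\lceil(k-2Anr)/(2A)\rceil\le k-2Anr$. The selection has between $k/s$ and $2nr$ members, so its uniform weights are $s$-smooth, and

$$
\mathcal R_s(f)-\mathrm{VAL}\ge\frac1{2n}\sum_j|v_j-\theta|\ge8\epsilon Z.
$$

Here $Z$ is the fraction of $j$ at which the guess $\mathrm{sign}(f(x_j)-c_j)$ differs from $\sigma_j$. A learner that succeeds with probability $9/10$ therefore has $\mathbb EZ\le1/8+1/10<1/4$.

*Finding the signs is costly.* Suppose the learner makes at most $N\le An/(5120\theta^2)$ queries. Fix $j$ and condition on the hidden pairs at all other points. Truncate the learner, with an arbitrary guess, just before it would exceed $8N/n$ queries to types $(j,\cdot,\cdot)$.

Let $\mathbb P_{b,a}$ be the law of the truncated run when $(\sigma_j,a_j)=(b,a)$. Let $\mathbb P_0$ be its law when all types at $j$ have $z=0$. Bounding KL divergence by $\chi^2$ divergence gives

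$$
\mathrm{KL}(P_{j,b,0}\|P_{j,b,2\theta})\le4\theta^2(8+2)=40\theta^2.
$$

By the chain rule, $\sum_{b,a}\mathrm{KL}(\mathbb P_0\|\mathbb P_{b,a})\le320\theta^2N/n$. By Pinsker's and Jensen's inequalities, the average total variation distance from $\mathbb P_0$ is at most $\sqrt{80\theta^2N/(An)}\le1/8$. The truncated learner thus guesses $\sigma_j$ wrongly with probability at least $3/8$.

In any run of the original learner, at most $n/8$ indices $j$ receive more than $8N/n$ queries. Hence $\mathbb EZ\ge3/8-1/8=1/4$, a contradiction. ∎

The next lemma handles small $k$.

**Lemma 12.** Fix $n_1,\dots,n_k\ge1$, and let $\hat{\mathcal L}_i$ be the empirical risk on $n_i$ samples from $D_i$. With probability $1-\delta$, every $f\in\Delta\mathcal H$ satisfies

$$
\sum_in_i\big(\hat{\mathcal L}_i(f)-\mathcal L_i(f)\big)^2\le C(d+k+\ln(1/\delta)).
$$

**Proof.** By convexity it suffices to consider $h\in\mathcal H$. For a unit vector $u\in\mathbb R^k$, let

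$$
Z_u=\sup_h\sum_iu_i\sqrt{n_i}\,\big(\hat{\mathcal L}_i(h)-\mathcal L_i(h)\big).
$$

Each sample from $D_i$ has coefficient $u_i/\sqrt{n_i}$, and the squared coefficients sum to one. Apply symmetrization and Dudley's inequality, using Lemma 6 for the measure that weights samples by these squares. This gives $\mathbb EZ_u\le C\sqrt d$. McDiarmid's inequality gives $\Pr(Z_u>\mathbb EZ_u+t)\le e^{-2t^2}$. A union bound over a $1/2$-net of the sphere, of size at most $5^k$, finishes the proof. ∎

For large $k$ we use the norm

$$
\|V\|_\star=\inf_{V=V_1+V_2}\big(\|V_1\|_\infty+\sqrt s\|V_2\|_2\big)=\min_{t\ge0}\big(t+\sqrt s\,\|(|V|-t)_+\|_2\big).
$$

It is monotone in $|V|$ and is at most $\min\{\|V\|_\infty,\sqrt s\|V\|_2\}$. Conditional expectation does not increase it. We write $\|g\|_{\star,P}$ for the norm of $g(x)$ with $x\sim P$, and identify a multiset with its uniform measure. Let $\bar D$ be the uniform mixture of the $D_i$.

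**Lemma 13.**

- (a) $|\mathrm{CVaR}_s(V)-\mathrm{CVaR}_s(V')|\le\|V-V'\|_\star$.
- (b) If $\|V\|_\star\le r$, then $\mathbb E(|V|-r)_+^2\le r^2/s$ and $\Pr(|V|>r)\le1/s$. Also $\mathbb E[V^2\mathbf 1_A]\le10r^2/s$ whenever $\Pr(A)\le10/s$.
- (c) If $\Pr(|V|>t)\le2e^{-2nt^2}$ for all $t>0$, where $n\ge\ln(2s)/u^2$, then $\|V\|_\star\le2u$.

**Proof.** For (a), each $w$ in Lemma 8 has $\mathbb Ew=1$ and $\mathbb Ew^2\le s$, so $\mathbb E[w|V-V'|]\le\|V-V'\|_\star$.

For (b), the minimizing $t\le r$ satisfies $\|(|V|-t)_+\|_2\le(r-t)/\sqrt s$. This gives the first claim, and Chebyshev's inequality gives the second. For the third, $\|V\mathbf 1_A\|_2\le t\sqrt{10/s}+(r-t)/\sqrt s$.

For (c), integrating the tail gives $\mathbb E(|V|-u)_+^2\le e^{-2nu^2}/n\le u^2/s$. ∎

**Lemma 14.** Let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose that on every multiset $U$ of $2N$ points it has an $\eta$-cover in $\|\cdot\|_{\star,U}$ of log-size at most $E$, where $N\ge s(E+1)/\eta^2$. Let $S$ consist of $N$ independent points from $\bar D$. With probability at least $0.99$, all $f,f'\in\mathcal F$ satisfy

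$$
\|f-f'\|_{\star,\bar D}\le120\max\{\|f-f'\|_{\star,S},\ \eta\}.
$$

**Proof.** First fix $g$ with $|g|\le1$ and $\|g\|_{\star,P}=r>0$. Taking $t=r/2$ in the definition shows $\mu:=\mathbb E(|g|-r/2)_+^2\ge r^2/(4s)$. If a sample $S'$ of size $N$ has $\|g\|_{\star,S'}\le r/4$, then Lemma 13(b) bounds the empirical version of $\mu$ by $\mu/4$. The Chernoff bound gives

$$
\Pr(\|g\|_{\star,S'}\le r/4)\le e^{-Nr^2/(16s)}.\tag{4}
$$

This also holds for sampling without replacement from a finite multiset.

Suppose the conclusion fails for $g=f-f'$, and let $r=\|g\|_{\star,\bar D}$. Draw an independent sample $S'$ of size $N$ and put $U=S\cup S'$. By (4), with probability at least $1/2$ we have $\|g\|_{\star,S'}>r/4$. Restricting to half of $U$ increases the norm by a factor of at most $\sqrt2$, so in that case $\|g\|_{\star,U}\ge r/6$.

Choose a difference $g'$ of two cover elements with $\|g-g'\|_{\star,U}\le2\eta$. Both $\eta$ and $\|g\|_{\star,S}$ are below $r/120$, so

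$$
\|g'\|_{\star,U}\ge\frac{18r}{120}\ge18\eta,\qquad \|g'\|_{\star,S}\le\frac{4r}{120}\le\frac14\|g'\|_{\star,U}.
$$

Given $U$, the sample $S$ is a uniformly random half of it. Apply (4) to each of the at most $e^{2E}$ differences. The conclusion fails with probability at most $2e^{2E-20N\eta^2/s}<0.01$. ∎

Let $u_j=2^{-j}$, and let $J$ be the least integer with $8u_J\le\epsilon$. Put

$$
n_j=\lceil\ln(2s)/u_j^2\rceil,\qquad \epsilon_j=\frac{u_J}{2(J-j+1)^2},
$$

so that $\sum_{j=1}^J\epsilon_j\le u_J$. A *batch* is obtained by drawing $I$ uniformly from $[k]$ and then drawing samples from $D_I$.

> **Algorithm 1: Multilevel Learner.**
>
> **Input:** a class $\mathcal F$, a sample size $N$, and bounds $E_0\le\dots\le E_J$.
>
> 1. Draw $N$ points $S$ from $\bar D$. For $0\le j\le J$, let $\mathcal F_j$ be a smallest $(u_j/120)$-cover of $\mathcal F$ in $\|\cdot\|_{\star,S}$. Let $\pi_j$ map each function to a nearest element of $\mathcal F_j$, fixing $\mathcal F_j$.
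> 2. A *candidate* is a pair $(f,\tau)$ with $f\in\mathcal F_J$ and $\tau\in u_J\mathbb Z\cap[0,1]$. Set $\tau_J=\tau$, and $\tau_j=u_j\lceil\tau/u_j\rceil+5u_j$ for $j<J$. On a batch, let $Y_j$ be the average loss of $\pi_jf$ on the first $n_j$ samples, and let $Z_j=Y_j-\tau_j$.
> 3. Draw $\lceil Cs(E_J+J)\rceil$ batches of size $n_J$. Discard every candidate that has $Z_J>0$ on more than a $2/s$ fraction of them.
> 4. For $j=1,\dots,J$, draw $\lceil Cs(u_j/\epsilon_j)^2(E_j+j)\rceil$ batches of size $n_j$. For each candidate, compute a median-of-means estimate $\hat\mu_j$ of $\mathbb E[(Z_j)_+-(Z_{j-1})_+]$.
> 5. Return the function in a remaining candidate that minimizes $\tau+s\sum_j\hat\mu_j$.

**Lemma 15.** Suppose that on every multiset $U$ of at most $2N$ points, and for every $j\le J$, the class $\mathcal F$ has a $(u_j/120)$-cover in $\|\cdot\|_{\star,U}$ of log-size at most $E_j$. Suppose also $N\ge Cs(E_J+1)/\epsilon^2$. With probability at least $9/10$, Algorithm 1 returns $\hat f\in\mathcal F$ with $\mathcal R_s(\hat f)\le\inf_{\mathcal F}\mathcal R_s+\epsilon$. Its queries are non-adaptive, and their number is

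$$
N+O\Big(\frac{s\ln(2s)}{\epsilon^2}\sum_{j=1}^J(J-j+1)^4(E_j+j)\Big).
$$

**Proof.** The count follows by adding up the batch sizes.

Condition on $S$ satisfying Lemma 14 with $\eta=u_J/120$. Then $\|f-\pi_jf\|_{\star,\bar D}\le u_j$ for all $f\in\mathcal F$. Taking conditional expectations given $I$,

$$
\|\mathcal L_I(f)-\mathcal L_I(\pi_jf)\|_\star\le u_j.\tag{5}
$$

For any candidate, Hoeffding's inequality and Lemma 13(c) give $\|Y_j-\mathcal L_I(\pi_jf)\|_\star\le2u_j$. Together with (5) and Lemma 13(a), this yields

$$
\|Y_j-Y_J\|_\star\le5u_j,\qquad|\mathrm{CVaR}_s(Y_J)-\mathcal R_s(f)|\le2u_J.\tag{6}
$$

*Screening.* There are at most $e^{E_J}(2^J+1)$ candidates. By Chernoff bounds, with probability $0.99$, Step 3 keeps all those with $\Pr(Z_J>0)\le1/s$ and discards all those with $\Pr(Z_J>0)>4/s$.

*Estimation.* Consider a candidate with $\Pr(Z_J>0)\le4/s$. For $j<J$ we have $\tau_j\ge\tau+5u_j$, so (6) and Lemma 13(b) give $\Pr(Z_j>0)\le5/s$. Moreover $\|Z_j-Z_J\|_\star\le11u_j$ for every $j$, and hence $\|Z_j-Z_{j-1}\|_\star\le33u_j$.

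The increment $(Z_j)_+-(Z_{j-1})_+$ is at most $|Z_j-Z_{j-1}|$ in absolute value. It vanishes outside an event of probability $10/s$. By Lemma 13(b), its second moment is $O(u_j^2/s)$.

This increment depends on the candidate only through $(\pi_jf,\pi_{j-1}f,\tau_j,\tau_{j-1})$, which takes at most $e^{2E_j}(2^j+1)^2$ values. By Lemma 9, with probability $1-2^{-j}/100$, the level-$j$ estimates of all these candidates have error at most $\epsilon_j/s$.

Since $\tau_0\ge5$, we have $(Z_0)_+=0$, and the increments sum to $(Z_J)_+$. So for every remaining candidate, the score in Step 5 is within $u_J$ of

$$
G(f,\tau)=\tau+s\,\mathbb E(Y_J-\tau)_+.
$$

*Optimality.* Fix $f^*\in\mathcal F$ and let $f^\circ=\pi_Jf^*$. Take the threshold that Lemma 8 gives for the variable $Y_J$ of $f^\circ$, and round it up to a grid point $\tau^\circ$. This candidate survives Step 3. By (5) and (6),

$$
G(f^\circ,\tau^\circ)\le\mathcal R_s(f^\circ)+3u_J\le\mathcal R_s(f^*)+4u_J.
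$$

The chosen candidate $(\hat f,\hat\tau)$ therefore satisfies

$$
\mathcal R_s(\hat f)\le G(\hat f,\hat\tau)+2u_J\le G(f^\circ,\tau^\circ)+4u_J\le\mathcal R_s(f^*)+8u_J.
$$

The total failure probability is at most $0.03$. ∎

**Proof of Theorem 2.** For the lower bound, apply (1) and Lemma 11 to the class $\mathcal H_d$ of Theorem 5.

For the first upper bound, draw $\lceil C(d+k)/(k\epsilon^2)\rceil$ samples from each distribution. Every $w\in(\Delta_k)_2$ has $\|w\|_2\le\sqrt{2/k}$. By Lemma 12 and Cauchy–Schwarz, with probability $9/10$ the empirical version of $\mathcal R_2$ is within $\epsilon/2$ of $\mathcal R_2$ on all of $\Delta\mathcal H$. Minimizing it solves the game with $O((d+k)/\epsilon^2)$ samples.

For the second, apply Lemma 15 to $\mathcal F=\Delta\mathcal H$. Here $\|\cdot\|_\star\le\sqrt2\|\cdot\|_2$, so Theorem 5 allows $E_j=Cd2^{\beta j}$. Since $\beta\ge1$,

$$
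\sum_{j=1}^J(J-j+1)^4(E_j+j)=O(E_J)=O(d\epsilon^{-\beta}).
$$

The algorithm uses $O(d\epsilon^{-2-\beta})$ samples. The smaller of the two upper bounds matches the lower bound. ∎

Lemma 15 with $\mathcal F=\mathcal H$ and the Sauer–Shelah lemma gives $\tilde O(sd/\epsilon^2)$. The extra powers of $1/\epsilon$ in Theorem 2 thus come from competing with mixtures.

### A.3 Proof of Theorem 3 (Row 5 of Table 1)

Write $\Phi(v)=\max_{w\in(\Delta_k)_s}\langle w,v\rangle$. This function is convex and 1-Lipschitz in the sup norm. Set

$$
K=\lceil C_1\ln(dk/\epsilon)\rceil,\quad B=C_2(d+k\ln(K+2)),\quad W=\lceil3/\epsilon^2\rceil,\quad T=W\lceil K+\ln(50k)\rceil.
$$

We choose $C_2$ large enough for Lemma 12 below, and then $C_1$ large enough that $2^K>k+800BT$.

> **Algorithm 2: Optimistic Learner.**
>
> Keep a stream of training samples from each $D_i$. Let $\hat{\mathcal L}_i$ be the empirical risk on its first $n_i$ samples, starting with $n_i=1$. For $t=1,\dots,T$:
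>
> 1. Choose $(f_t,\tau_t)\in\Delta\mathcal H\times[0,1]^k$ minimizing $\Phi(\tau)$ subject to $\sum_in_i(\hat{\mathcal L}_i(f)-\tau_i)^2\le B$.
> 2. Draw $U_t$ uniformly from $\{1/W,2/W,\dots,1\}$.
> 3. For each $i$, estimate $\mathcal L_i(f_t)$ from $\lceil8\ln(100kT)/U_t\rceil$ fresh test samples. If the estimate differs from $\tau_{t,i}$ by at least $\frac34\sqrt{U_t}$ and $n_i<2^K$, double $n_i$.
>
> Return $\bar f=T^{-1}\sum_tf_t$.

**Lemma 16.** For every $s$, $m_{\mathcal H}(\epsilon,k,s)\le\epsilon^{-2}(d+k)\,\mathrm{polylog}(dk/\epsilon)$.

**Proof.** We exclude five events, each of probability at most $1/50$.

First, by Lemma 12 and a union bound, $\sum_in_i(\hat{\mathcal L}_i(f)-\mathcal L_i(f))^2\le B$ for all $f\in\Delta\mathcal H$ and all $(K+1)^k$ possible count vectors. Condition on streams with this property. Every $f$ is then feasible with its true risk vector, so $\Phi(\tau_t)\le\mathrm{VAL}$. Writing $e_{t,i}=|\mathcal L_i(f_t)-\tau_{t,i}|$, the triangle inequality gives

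$$
\sum_in_{t,i}e_{t,i}^2\le4B,
$$

where $n_{t,i}$ is the count at the start of round $t$.

Second, by Hoeffding's inequality, every test estimate has error at most $\sqrt{U_t}/4$. So a doubling implies $U_t\le4e_{t,i}^2$. Conversely, $U_t\le e_{t,i}^2$ forces a doubling unless $n_i=2^K$.

Third, the total growth of the counts is at most $\sum_{t,i}n_{t,i}\mathbf 1[U_t\le4e_{t,i}^2]$. This sum has expectation at most $16BT$. By Markov's inequality the final counts total at most $k+800BT<2^K$. In particular, no count reaches the cap.

Fourth, let $X_{t,i}=\mathbf 1[U_t\le e_{t,i}^2]$. Its conditional mean given the past is $\mu_{t,i}\ge e_{t,i}^2-1/W$. The process $\exp\sum_t(\mu_{t,i}/2-X_{t,i})$ is a supermartingale. Markov's inequality and a union bound give, for every $i$,

$$
\sum_t\mu_{t,i}\le2\sum_tX_{t,i}+2\ln(50k)\le2K+2\ln(50k)\le2T/W.
$$

Hence $T^{-1}\sum_te_{t,i}^2\le3/W\le\epsilon^2$, and

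$$
\mathcal R_s(\bar f)\le\frac1T\sum_t\Phi(\tau_t)+\max_i\frac1T\sum_te_{t,i}\le\mathrm{VAL}+\epsilon.
$$

Fifth, $\mathbb E[1/U_t]\le1+\ln W$, so by Markov's inequality the tests use $O(kT\ln(kT)\ln W)$ samples. Stopping the algorithm if it exceeds the training or testing bound gives a fixed query budget of the claimed size. ∎

**Proof of Theorem 3.** For the upper bound, let $n=\mathrm{fat}_{c\epsilon}(\Delta\mathcal H)$. We have $1\le n\le Cd/\epsilon^2$ by Theorem 5. If $k\le sn$, apply Lemma 16, noting that $\ln k=O(\ln(ds/\epsilon))$.

Otherwise apply Lemma 15. Since $\|\cdot\|_\star\le\|\cdot\|_\infty$, Lemma 7 allows $E_j=Cn\ln^2(N/\epsilon)$ for every $j$. The condition on $N$ is met by some $N=\tilde O(sn/\epsilon^2)$, and the total number of samples has the same order.

For the lower bound, let $\gamma=4096\epsilon$ and $n=\mathrm{fat}_\gamma(\Delta\mathcal H)$. Fix any point $x_0$, and split $\mathcal H$ into $\mathcal H^0$ and $\mathcal H^1$ by the value at $x_0$. If one part is empty, apply Lemma 11 and (1) directly. Otherwise let

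$$
n'=\max_{b\in\{0,1\}}\mathrm{fat}_{\gamma/32}(\Delta\mathcal H^b).
$$

One part has at least two members, so $n'\ge1$.

On $n$ points that are $\gamma$-shattered by $\Delta\mathcal H$, any sup-norm $\gamma/2$-cover has at least $2^n$ elements. Every member of $\Delta\mathcal H$ has the form $\lambda f_0+(1-\lambda)f_1$ with $f_b\in\Delta\mathcal H^b$. We can therefore build such a cover from $\gamma/4$-covers of the two hulls and a $\gamma/4$-grid for $\lambda$. Lemma 7 gives $n\le Cn'\ln^2(2n/\gamma)$, so $n'=\tilde\Omega(n)$. Since $\gamma/32=128\epsilon$, Lemma 11 and (1) finish the proof. ∎

### A.4 Proof of Corollary 4 (Row 6 of Table 1)

Suppose $\mathcal H$ is finite. As shown in Lemma 11, the restriction of $\Delta\mathcal H$ to a fat-shattered set contains a cube. Comparing dimensions gives $\mathrm{fat}_\gamma(\Delta\mathcal H)\le|\mathcal H|$ for every $\gamma$. Lemmas 7 and 15 give the upper bound.

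Now suppose $\mathcal H$ is infinite, and set $\mathcal G_0=\mathcal H$. Given an infinite class $\mathcal G_j$, choose a point $x_j$ at which its members disagree. Let $\mathcal G_{j+1}$ be an infinite side of this split, and choose $h_j$ from the other side. After flipping labels at some of these points, $h_j(x_j)=1$ and $h_l(x_j)=0$ for all $l>j$.

By Ramsey's theorem, there is an infinite set of positive indices on which $h_l(x_j)$ takes one value $b$ for all $l<j$. Take $n+1$ of these indices, and restrict the corresponding hypotheses to the first $n$ of the corresponding points.

- If $b=0$, we obtain zero and the unit vectors. Their convex hull contains $[0,1/n]^n$.
- If $b=1$, we obtain all nondecreasing binary vectors. Their convex hull contains $\prod_{j=1}^n[(j-1)/n,\,j/n]$.

In both cases, $n$ points are $1/(2n)$-shattered by mixtures of hypotheses that vanish at $x_0$. Lemma 11 with $n_0=n=\lfloor1/(256\epsilon)\rfloor$ and $k\ge2n$ gives $m_{\mathcal H}(\epsilon,k,2)=\Omega(\epsilon^{-3})$. ∎
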